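# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR A RECURSIVE KERNEL DENSITY ESTIMATOR UNDER INDEPENDENT RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Mezhoud, Leulmi and Leulmi obtained a central limit theorem for a recursive kernel density estimator built from i.i.d. right-censored data. We give a short, self-contained proof under their kernel and bandwidth assumptions. It applies at every point where the density is twice differentiable and the censoring survival function, assumed continuous, is positive. The uniform convergence theory of the Kaplan–Meier estimator is replaced by a bound on the mean error of a single weight, which follows from an elementary binomial inequality. The only limit theorems used are those of Lyapunov and Slutsky.

*Keywords.* Recursive kernel estimator, density, asymptotic normality, right censoring, Kaplan–Meier weights

*2020 Mathematics Subject Classification.* Primary 62G20, 62G07; Secondary 62N01

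## 1. INTRODUCTION

A recursive kernel density estimator gives each observation its own bandwidth. Amiri [1] studied a one-parameter family of such estimators for complete data. Under right censoring, the family is adapted by dividing the contribution of each uncensored observation by the Kaplan–Meier estimate [6] of its probability of escaping censoring. Every weight then depends on the whole sample, and this is the main obstacle to a central limit theorem.

For censored data, Mielniczuk [13] studied the asymptotic normality of non-recursive kernel estimators. Recursive estimators were treated by Khardani and Semmar [7] for conditional densities, and by Mar, Diouf and Dème [9] under β-mixing. For the censored version of Amiri's family with independent data, almost complete convergence is due to Leulmi, Leulmi, Mezhoud and Belaloui [8]. Asymptotic normality is due to Mezhoud, Leulmi and Leulmi [11].

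The proof in [11] controls all the weights simultaneously, through the Dvoretzky–Kiefer–Wolfowitz type inequality of Bitouzé, Laurent and Massart [2]. Goldberg [5] uses the same inequality for general weighted means. The argument of [11] also draws on a consistency theorem for recursive estimators [12], Bochner's theorem and a summation lemma from [1]. One could replace [2] by the weak convergence of the Kaplan–Meier process [3], but the difficulty would still sit in a quoted theorem about a stochastic process.

This note shows that no uniform control is needed. By linearity of expectation, it suffices to bound the mean error of one weight, given its own observation. Once the lifetimes are fixed, that weight is the reciprocal of a finite product of binomial proportions. The required bound then follows from

$$\mathbb E\,\frac1{1+\mathrm{Bin}(a-1,p)}\le\frac1{ap}.$$

What remains is a direct application of Lyapunov's theorem. The proof uses no empirical process, stochastic integral or exponential inequality, and none of the four auxiliary results of [11] listed above.

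Several ingredients are classical.

- Fixing one set of times and factoring the estimator into binomial proportions goes back to Kaplan and Meier [6].
- The inverse binomial moment can be found in Chao and Strawderman [4].
- The first bound of Lemma 4.1 is a conditional form of Mauro's inequality [10] for Kaplan–Meier integrals. It is reproved here along with the second bound, for which we know no earlier reference.
- The last step of the lemma is the usual comparison of the total variation, Hellinger and Kullback–Leibler distances [15, Section 2.4].
- The three-term decomposition is the standard one, also used in [11]. Lyapunov's theorem is a customary tool for recursive estimators; see, for example, [14].

Section 2 describes the model and the estimator. Section 3 states the theorem and its application to confidence intervals. Section 4 contains the proofs.

## 2. ESTIMATION FRAME

Let $(T_i)$ and $(C_i)$ be two independent sequences of i.i.d. positive random variables. The lifetimes $T_i$ have density $f$ and survival function $S$. The censoring times $C_i$ have a continuous survival function $G$. The data are

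$$Y_i=\min(T_i,C_i),\qquad \delta_i=\mathbb I_{\{T_i\le C_i\}},\qquad i=1,\dots,n,$$

and $H=SG$ is the survival function of $Y_i$. Almost surely there are no ties among the lifetimes and censoring times, and $H(Y_i)>0$ for all $i$.

Let $N_j=\#\{r\le n: Y_r\ge Y_j\}$ be the number at risk at time $Y_j$. The Kaplan–Meier estimator of $G$ is

$$G_n(s)=\prod_{j\le n:\ Y_j\le s,\ \delta_j=0,\ N_j>1}\frac{N_j-1}{N_j}.\tag{2.1}$$

The restriction $N_j>1$ expresses the convention of [11] that $G_n$ does not jump at the largest observation.

Fix $\ell\in[0,1]$, a kernel $K$ and positive bandwidths $h_n\to0$. The estimator under study is

$$f_n^\ell(t)=\frac1{\sum_{i=1}^n h_i^{1-\ell}}\sum_{i=1}^n\frac1{h_i^\ell}K\Big(\frac{t-Y_i}{h_i}\Big)\frac{\delta_i}{G_n(Y_i)}.\tag{2.2}$$

## 3. RESULTS

Fix $t$ with $G(t)>0$. This condition is implicit in [11], where $G(t)$ appears in the denominator of the limiting variance. We keep the assumptions and labels of that paper.

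- **(H.1)** $nh_n^3\to\infty$ and $nh_n^5\to0$.
- **(H.2)** For each $r\le3$, the sequence $\beta_{n,r}=\frac1n\sum_{i=1}^n(h_i/h_n)^r$ has a finite limit $\beta_r$.
- **(K.1)** $K$ is a bounded, compactly supported probability density.
- **(K.2)** $\int vK(v)\,dv=0$.
- **(F)** $f$ is twice differentiable at $t$.

The Cauchy–Schwarz inequality gives $\beta_{n,r}\beta_{n,-r}\ge1$. Hence (H.2) forces $\beta_r>0$ for $|r|\le3$.

**Theorem 3.1** ([11, Theorem 3.1]). *In the model of Section 2, suppose that $G(t)>0$ and that (H.1), (H.2), (K.1), (K.2) and (F) hold. Then*

$$\sqrt{nh_n}\,\big(f_n^\ell(t)-f(t)\big)\xrightarrow{\ d\ }\mathcal N(0,\sigma_\ell^2),\qquad \sigma_\ell^2=\frac{\beta_{1-2\ell}}{\beta_{1-\ell}^2}\,\frac{f(t)}{G(t)}\int K^2(v)\,dv.$$

*When $f(t)=0$, the limit is the point mass at $0$.*

**Remark 3.2.**

- The bandwidths need not be monotone, and no regularity of $f$ beyond (F) is required.
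- The argument of [11] works to the left of a point $\theta$ with $H(\theta)>0$. The proof below also covers points where $G(t)>0$ and $S(t)=0$.

### 3.1. Application to confidence intervals

The variance is estimated by

$$\sigma_{n,\ell}^2=\frac{\beta_{n,1-2\ell}}{\beta_{n,1-\ell}^2}\,\frac{f_n^\ell(t)}{G_n(t)}\int K^2(v)\,dv .$$

**Corollary 3.3** (cf. [11, Corollary 3.3]). *Under the assumptions of Theorem 3.1, suppose also that $f(t)>0$. Let $0<\alpha<1$, and let $q_{1-\alpha/2}$ be the standard normal quantile of order $1-\alpha/2$. Then the interval with endpoints*

$$f_n^\ell(t)\pm q_{1-\alpha/2}\,\frac{\sigma_{n,\ell}}{\sqrt{nh_n}}$$

*contains $f(t)$ with probability tending to $1-\alpha$.*

## 4. APPENDIX

### 4.1. The error in one weight

Put $R_{n,i}=G(Y_i)/G_n(Y_i)$. For an uncensored observation, this is the ratio of its estimated weight to its true weight.

**Lemma 4.1.** *Let $i\le n$, and let $s>0$ satisfy $H(s)>0$. Write $\mathbb E_s$ for expectation given $Y_i=s$ and $\delta_i=1$. Then*

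$$\mathbb E_sR_{n,i}\le1,\qquad \mathbb E_s|R_{n,i}-1|\le\frac2{\sqrt{nH(s)}}.$$

*Proof.* If $B-1\sim\mathrm{Bin}(a-1,p)$ with $p>0$, then

$$\mathbb E\,\frac1B=\frac1{ap}\sum_{b=1}^a\binom ab p^b(1-p)^{a-b}\le\frac1{ap}.\tag{4.1}$$

Under $\mathbb E_s$ we have $T_i=s<C_i$, while the other pairs $(T_j,C_j)$ keep their joint law. Write $R=R_{n,i}$, and let $\mathbb E'$ denote expectation when all $n$ lifetimes are fixed as well. Let $s_1<\dots<s_k=s$ be the lifetimes not exceeding $s$, and let $s_0=0$. For $1\le m\le k$, set $p_m=G(s_m)/G(s_{m-1})$ and

$$A_m=\#\{j\le n: T_j\ge s_m,\ C_j>s_{m-1}\},\qquad B_m=\#\{j\le n: T_j\ge s_m,\ C_j>s_m\}.$$

Both counts include $i$. The observations in $(s_{m-1},s_m)$ are all censored, and their numbers at risk are $A_m,A_m-1,\dots,B_m+1$. Their factors in (2.1) therefore telescope to $B_m/A_m$. Since $G(0)=1$,

$$R=\prod_{m=1}^k\rho_m,\qquad \rho_m=\frac{p_mA_m}{B_m}.$$

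Let $\mathcal F_m$ be generated by the events $\{C_j>s_r\}$ with $j\le n$ and $r\le m$. Then $\mathcal F_{m-1}$ determines $A_m$ and $\rho_1,\dots,\rho_{m-1}$. By independence of the censoring times, under $\mathbb E'$ we have

$$A_m-1\sim\mathrm{Bin}\big(n-m,G(s_{m-1})\big),\qquad B_m-1\mid\mathcal F_{m-1}\ \sim\ \mathrm{Bin}(A_m-1,p_m).$$

By (4.1), $\mathbb E'(\rho_m\mid\mathcal F_{m-1})\le1$. Successive conditioning gives $\mathbb E'R\le1$, which proves the first bound.

Next, $\mathbb E'(B_m\mid\mathcal F_{m-1})=p_mA_m+1-p_m$. Using $\log x\le x-1$, and then (4.1) for $A_m$, we obtain

$$
\begin{aligned}
\mathbb E'\log\frac1R&\le\sum_{m=1}^k\mathbb E'\Big(\frac1{\rho_m}-1\Big)=\sum_{m=1}^k\Big(\frac1{p_m}-1\Big)\mathbb E'\frac1{A_m}\\
&\le\frac1{n-k+1}\sum_{m=1}^k\Big(\frac1{G(s_m)}-\frac1{G(s_{m-1})}\Big)\le\frac1{(n-k+1)G(s)}.
\end{aligned}
$$

Now average over the other lifetimes. Since $n-k\sim\mathrm{Bin}(n-1,S(s))$, a third use of (4.1) gives

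$$\mathbb E_s\log\frac1R\le\frac1{nH(s)}.$$

Finally, $(\sqrt x+1)^2\le2(x+1)$ and $(\sqrt x-1)^2\le x-1+\log(1/x)$ for $x>0$. The second inequality is just $\log\sqrt x\le\sqrt x-1$. As $\mathbb E_sR\le1$, the Cauchy–Schwarz inequality yields

$$\big(\mathbb E_s|R-1|\big)^2\le\mathbb E_s(\sqrt R+1)^2\;\mathbb E_s(\sqrt R-1)^2\le\frac4{nH(s)}.\qquad\square$$

### 4.2. Proof of Theorem 3.1

We use Lyapunov's theorem in the following form. Suppose that each row of an array $(\xi_{n,i})$ consists of independent centered variables, with $\sum_i\mathbb E\xi_{n,i}^2\to\sigma^2>0$ and $\sum_i\mathbb E|\xi_{n,i}|^3\to0$. Then $\sum_i\xi_{n,i}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Set

$$X_i=\frac1{h_i^\ell}K\Big(\frac{t-Y_i}{h_i}\Big)\frac{\delta_i}{G(Y_i)},\qquad a_n=\frac{\sqrt{nh_n}}{\sum_{i=1}^nh_i^{1-\ell}}=\frac{h_n^\ell}{\beta_{n,1-\ell}\sqrt{nh_n}}.$$

Then $a_n\to0$, and

$$
\begin{aligned}
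\sqrt{nh_n}\big(f_n^\ell(t)-f(t)\big)&=a_n\sum_{i=1}^nX_i(R_{n,i}-1)+a_n\sum_{i=1}^n(X_i-\mathbb EX_i)+a_n\sum_{i=1}^n\big(\mathbb EX_i-h_i^{1-\ell}f(t)\big)\\
&=:I_1+I_2+I_3 .
\end{aligned}
$$

The $X_i$ are independent and nonnegative. Since $\mathbb E(\delta_i\mid T_i)=G(T_i)$, we have $\mathbb EX_i\le h_i^{-\ell}\|K\|_\infty<\infty$ for every $i$. The same identity gives, for $q=1,2,3$ and all large $i$,

$$\mathbb EX_i^q=h_i^{1-q\ell}\int K^q(v)\frac{f(t-h_iv)}{G(t-h_iv)^{q-1}}\,dv=h_i^{1-q\ell}\Big(\frac{f(t)}{G(t)^{q-1}}\int K^q(v)\,dv+o(1)\Big).\tag{4.2}$$

The last equality uses (K.1) and the continuity of $f$ and $G$ at $t$.

Suppose first that $f(t)>0$. Then $S(t)>0$, and so $H(t)>0$. Choose $i_0$ such that, for $i\ge i_0$, the moments (4.2) are finite and $H\ge H(t)/4$ on $t-h_i\operatorname{supp}K$.

A fixed index $i$ contributes $a_n(X_iR_{n,i}-\mathbb EX_i)$ to $I_1+I_2$. By the first bound of Lemma 4.1, this contribution has $L^1$ norm at most $2a_n\mathbb EX_i$, which tends to $0$. We may therefore start the sums in $I_1$ and $I_2$ at $i_0$.

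**The first term.** The variable $X_i$ is a function of $(Y_i,\delta_i)$. For $i\ge i_0$, it vanishes unless $\delta_i=1$ and $H(Y_i)\ge H(t)/4$. Conditioning the $i$-th summand on $(Y_i,\delta_i)$, we get from Lemma 4.1 and (4.2)

$$\mathbb E|I_1|\le\frac{4a_n}{\sqrt{nH(t)}}\sum_{i=i_0}^n\mathbb EX_i=O\big(\sqrt{h_n}\big)\longrightarrow0 .$$

**The second term.** By (4.2), $(\mathbb EX_i)^2=O(h_i^{2-2\ell})$, and hence

$$\operatorname{Var}X_i=h_i^{1-2\ell}\Big(\frac{f(t)}{G(t)}\int K^2(v)\,dv+o(1)\Big).$$

Moreover, $a_n^2\sum_{i=1}^nh_i^{1-2\ell}=\beta_{n,1-2\ell}/\beta_{n,1-\ell}^2$, and any fixed number of terms is negligible because $a_n\to0$. Thus

$$a_n^2\sum_{i=i_0}^n\operatorname{Var}X_i\longrightarrow\sigma_\ell^2>0.$$

Also, $\mathbb E|X_i-\mathbb EX_i|^3\le8\,\mathbb EX_i^3=O(h_i^{1-3\ell})$, so (H.2) gives

$$a_n^3\sum_{i=i_0}^n\mathbb E|X_i-\mathbb EX_i|^3=O\big(a_n^3\,nh_n^{1-3\ell}\big)=O\big((nh_n)^{-1/2}\big)\longrightarrow0 .$$

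By Lyapunov's theorem, $I_2\xrightarrow{d}\mathcal N(0,\sigma_\ell^2)$.

**The third term.** By (F), $f(t-u)=f(t)-uf'(t)+O(u^2)$ as $u\to0$. Insert this in the first integral of (4.2) with $q=1$. The linear term vanishes by (K.2), so

$$|\mathbb EX_i-h_i^{1-\ell}f(t)|\le c\,h_i^{3-\ell}$$

for some constant $c$ and all large $i$. After enlarging $c$, this holds for every $i$. By (H.2) and (H.1),

$$I_3=O\big(a_n\,nh_n^{3-\ell}\big)=O\big(\sqrt{nh_n^5}\big)\longrightarrow0 .$$

Slutsky's theorem completes the proof when $f(t)>0$.

If $f(t)=0$, the estimate of $I_3$ remains valid. Since $f_n^\ell(t)\ge0$, the first bound of Lemma 4.1 gives

$$\mathbb E\big|\sqrt{nh_n}\,f_n^\ell(t)\big|=a_n\sum_{i=1}^n\mathbb E(X_iR_{n,i})\le a_n\sum_{i=1}^n\mathbb EX_i=I_3\longrightarrow0 .$$

This is the assertion with $\sigma_\ell^2=0$. $\square$

### 4.3. Proof of Corollary 3.3

Theorem 3.1 implies that $f_n^\ell(t)\to f(t)$ in probability. By Slutsky's theorem, it remains to show that $G_n(t)\to G(t)$ in probability.

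We have $|G_n(Y_i)-G(Y_i)|\le\min(1,|R_{n,i}-1|)$. Lemma 4.1 and dominated convergence therefore give $\delta_i|G_n(Y_i)-G(Y_i)|\to0$ in $L^1$ for each fixed $i$.

Let $\varepsilon>0$. Since $f(t)G(t)>0$, the infinite sample almost surely contains a first uncensored observation $U$ in $(t-\varepsilon,t)$ and a first one $V$ in $(t,t+\varepsilon)$. Their indices are finite and do not depend on $n$, so $G_n(U)\to G(U)$ and $G_n(V)\to G(V)$ in probability. By monotonicity,

$$G(t+\varepsilon)-o_P(1)\le G_n(V)\le G_n(t)\le G_n(U)\le G(t-\varepsilon)+o_P(1).$$

Since $G$ is continuous and $\varepsilon$ is arbitrary, the claim follows. $\square$
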